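# Depth Lets Axis-Aligned Forests Learn Smooth Decision Boundaries at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Forest (DF) stacks tree ensembles and passes the prediction of each layer to the next as an additional feature. Lyu, He and Zhou analyzed this prediction concatenation (PreConc) for two layers and additive regression. We study what it achieves in classification. Suppose that the Bayes boundary is a hypersurface of Hölder smoothness $\alpha$ in $[0,1]^d$ and that the noise exponent is $\kappa$. We prove that a cascade of $\mathcal O(\log n)$ layers of randomized axis-aligned trees attains the minimax excess risk $n^{-\kappa\alpha/((2\kappa-1)\alpha+d-1)}$, up to logarithms, for every $\alpha>1$ and $\kappa\ge1$. The input density and the class probability may be discontinuous, and no split in a hidden layer is optimized. One layer of such trees, at any width, cannot improve on the exponent for $\alpha=2$, even when the positive class is a ball. For balls with bounded label noise, the two rates are $n^{-1+\delta}$, for any $\delta>0$, and $n^{-2/(d+1)}$.

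## 1 Introduction

A random forest [1] classifies a point by a vote of randomized decision trees. Zhou and Feng [2] arranged forests in a cascade in which every layer receives the raw features together with the predictions of the preceding layer. Their aim was to learn representations without back-propagation. The basic statistical question about this design is what the learned features allow a forest to do.

Lyu, He and Zhou [3] studied this question for two layers, an additive regression function and uniform inputs. They argued that the second layer first splits on the new feature and then fits a residual. They also observed experimentally that completely random splits work well once the new feature is available. Finite-sample guarantees, non-additive targets and completely random forests were left for future work.

We address these questions for a curved decision boundary, which an axis-aligned tree can only approximate by a staircase. The minimax rate for this problem improves with the smoothness of the boundary [8–10], but dyadic trees attain it only up to Lipschitz smoothness [12]. We show that PreConc removes this limitation at every order of smoothness. The vote margin of a forest measures the signed offset from an estimated boundary. A split on the margin is therefore a curved split, and the next forest can correct the estimate.

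**Contributions.** We compare depth with width through the excess classification risk.

- A deep forest of randomly displaced trees is minimax optimal, up to logarithms, for every boundary smoothness $\alpha>1$ and every noise exponent. The boundary is an arbitrary closed hypersurface, and no smoothness is required of the density or the noise (Theorem 3).
- With uniform inputs and a constant flip rate, plain random grids suffice for $\alpha\le d+1$. At $\alpha=d+1$ their rate is faster than $n^{-1/2}$ in every dimension (Theorem 4).
- Every classifier that is monotone in the training labels saturates at $\alpha=2$. This covers all one-layer forests with label-independent splits, at any width, with or without displacement (Theorem 5).

**Organization.** Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 defines the cascade. Section 5 describes the effect of PreConc, Section 6 states the main theorems, and Section 7 concludes. Complete proofs follow the references.

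## 2 Related work

Existing theory for DF includes margin bounds [6], an analysis of two-layer centered tree networks [4], the consistency results of [3], and separations in expressive power [5]. These works do not address minimax rates for smooth boundaries. For one-layer forests, Gao and Zhou [19] prove classification rates under a Lipschitz class probability. Mourtada et al. [17] show that Mondrian forests are minimax for regression functions of smoothness at most two. Cattaneo et al. [18] reach higher smoothness with signed combinations of forests. Their result needs a smooth regression function and a smooth density, whereas here only the boundary is smooth.

Rates for smooth boundaries go back to Korostelev and Tsybakov [8], Mammen and Tsybakov [9] and Tsybakov [10]. Our two-sided noise condition follows Castro and Nowak [11]. Tree-structured methods go beyond Lipschitz boundaries by fitting oblique cuts [13] or polynomial surfaces [14] inside cells. Results for deep networks [15, 16] concern estimators such as global empirical risk minimizers. To our knowledge, optimal rates at all orders of boundary smoothness were not known for ensembles of axis-aligned trees.

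Several ingredients come from elsewhere. Passing on confident predictions is the screening rule of Pang et al. [7]. Randomly perturbing the input of a fitted tree is the perturb-and-combine device of Geurts and Wehenkel [20]. Shrinking bands around a current boundary are used in margin-based active learning [23]. Repeated smoothing of residuals is Tukey's twicing [22], and its multiscale form is the Laplacian pyramid scheme [21]. Two-stage filters are known to help near image edges [24, 25]. Theorem 5 is a statistical analogue of Korovkin's saturation theorem for positive operators [27].

## 3 Setting and notations

**Setting.** We observe $n$ independent copies of $(x,y)\in[0,1]^d\times\{-1,1\}$, with $d\ge2$. Let $p$ be the density of $x$ and $\eta(x)=\mathbb E[y\mid x]$. The excess risk of a classifier $\phi$ is
$$R(\phi)=\mathbb E\big[\,|\eta(x)|\,\mathbb 1(\phi(x)\ne\operatorname{sgn}\eta(x))\big].$$

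For $a>0$, write $a=q+a'$ with $q$ an integer and $0<a'\le1$. Then $|f|_a$ denotes the largest $a'$-Hölder constant, in the maximum norm, of a partial derivative of $f$ of order $q$. Thus $|f|_1$ is the Lipschitz constant. We write $|f|_0$ for the supremum norm. Constants $c,C>0$ never depend on $n$, the width or the layer.

**Assumption 1.** *Let $\alpha>1$, $\kappa\ge1$ and $\Lambda\ge1$. There is $\psi:\mathbb R^d\to\mathbb R$ with $|\psi|_0+|\psi|_\alpha\le\Lambda$ such that:*

1. *$|\psi|+\|\nabla\psi\|\ge1/\Lambda$ on $[0,1]^d$, and $|\psi|\ge1/\Lambda$ on the boundary of this cube;*
2. *$1/\Lambda\le p\le\Lambda$ on the cube;*
3. *$\Lambda^{-1}|\psi|^{\kappa-1}\le\eta\operatorname{sgn}\psi\le\Lambda|\psi|^{\kappa-1}$ on the cube, wherever $\psi\ne0$.*

The Bayes boundary is $\Gamma=\{x\in[0,1]^d:\psi(x)=0\}$. The case $\kappa=1$ allows arbitrary bounded (Massart) noise. For large enough $\Lambda$, every learner has worst-case expected excess risk at least
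$$c\,n^{-\kappa\alpha/((2\kappa-1)\alpha+d-1)}.\tag{1}$$
This bound is classical [9–11], and Appendix A.5 recalls the argument. It also holds for the following subclass.

**Assumption 2.** *Assumption 1 holds with $\kappa=1$, $p\equiv1$ and $\eta=\gamma\operatorname{sgn}\psi$ for a constant $\gamma\in[1/\Lambda,1]$.*

**Trees and forests.** A tree partitions its input space into axis-aligned cells and votes $\pm1$ on each. A forest of width $M$ outputs the average of $M$ votes, which we call its *margin*.

## 4 Deep forest

### 4.1 Original deep forest

Each layer of the architecture in [2] contains several forests, some greedy and some completely random. Their outputs are appended to the raw features of the next layer. Cross-validation keeps a training label from leaking into its own new feature.

### 4.2 A cascade of completely random forests

We use completely random forests in all hidden layers, and we give each layer its own fold. The construction has constants $\lambda\ge16$, $\theta\le1/48$ and $s_0,\sigma_0,r\in(0,1]$. Put
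$$\tau=\lambda^{-\alpha},\qquad \sigma_\ell=\sigma_0\lambda^{-\ell},\qquad s_\ell=s_0\tau^\ell .$$
Let $L=\mathcal O(\log n)$ be the largest integer with
$$\sigma_L^{(2\kappa-1)\alpha+d-1}\ge(\log n)^5/n.\tag{2}$$
The sample is divided into $L+1$ folds of size $m=\lfloor n/(L+1)\rfloor$.

Every layer contains a constant number of forests, organized in *chains*. A chain is indexed by a signed coordinate $z=\pm x_j$ and a level $z_0\in\frac{s_0}{16}\mathbb Z\cap[-1,1]$. We write $x=(u,z)$, where $u$ collects the other $d-1$ coordinates. A forest reads $u$ and the output of its predecessor in the chain.

We consider two kinds of tree. Let $k$ be an even $C^\infty$ probability density supported in $[-1,1]^{d-1}$.

| Tree in layer $\ell$ | Mesh on $u$ | Mesh on new feature | Displacement $(\xi,\zeta)$ |
|---|---|---|---|
| plain | $\sigma_\ell$ | $2\tau$ | zero |
| displaced | $\theta\sigma_\ell$ | $\theta\tau$ | $\xi/\sigma_\ell\sim k$, $\ \zeta\sim\mathrm{Unif}[-\tau,\tau]$ |

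**Algorithm 1.** All random draws are independent.

1. In every chain, set $h_0(x)=(z-z_0)/s_0$.
2. For $\ell=1,\dots,L$, build $M$ trees in every chain as follows.
   - Draw a uniformly shifted grid and a displacement, as in the table.
   - Give each cell the majority label of the points $(u_i,h_{\ell-1}(x_i))$ of fold $\ell$ that it contains. Ties and empty cells receive $+1$.
   - If $|h_{\ell-1}(x)|>1/2$, vote $\operatorname{sgn}h_{\ell-1}(x)$. Otherwise vote the label of the cell containing $(u+\xi,\,h_{\ell-1}(x)+\zeta)$.

   Let $h_\ell$ be the average of the $M$ votes.
3. Divide $[0,1]^d$ into a constant number of cubes of side at most $r/2$. On each cube, use the classifier with the fewest errors on the last fold, among the two constants and the classifiers $\operatorname{sgn}h_L$ of all chains. Call the result $\hat\phi$.

Every component, including the output layer, is an axis-aligned decision tree on raw and concatenated features. A displacement moves the grid thresholds of a fitted tree by a bounded number of cell widths.

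## 5 Properties of prediction concatenation

Near any point of $\Gamma$, some chain sees the boundary as a graph $z=g(u)$, with the positive class above it. More precisely, Lemma 6 gives a cube $U_0\subset\mathbb R^{d-1}$ of radius $r$ and a function $g$ on $\mathbb R^{d-1}$ such that
$$|g|_1+|g|_\alpha\le\Lambda',\qquad |g-z_0|\le\frac{s_0}8\ \text{ on }U_0,\qquad \frac1{\Lambda'}\le\frac{\psi(x)}{z-g(u)}\le\Lambda'.\tag{3}$$
The last bound holds off the graph on $U_0\times[z_0-s_0,z_0+s_0]$, a set contained in the domain. We fix this chain and let $U_\ell$ be $U_{\ell-1}$ with its radius reduced by $2\sigma_\ell$.

Let $[t]$ denote $t$ clipped to $[-3/4,3/4]$, and put $\varepsilon=(\log n)/n$. We will construct boundary estimates $g_\ell$, starting from $g_0\equiv z_0$, whose errors $e_\ell=g-g_\ell$ satisfy
$$\Big|[h_\ell(x)]-\Big[\frac{z-g_\ell(u)}{s_\ell}\Big]\Big|\le\frac{\ell\varepsilon}{s_\ell}\quad\text{whenever }u\in U_\ell,\tag{4}$$
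$$|e_\ell|\le s_\ell/8\ \text{ on }U_\ell,\qquad \sigma_{\ell+1}|e_\ell|_1\le s_{\ell+1}/16.\tag{5}$$

Let $K_\ell$ be convolution with a probability density rescaled by $\sigma_\ell$. The density is $k$ for displaced trees and $\prod_j(1-|u_j|)_+$ for plain trees. Write $\|f\|_\ell=|f|_0+\sigma_\ell|f|_1$.

**Proposition 1 (A layer corrects the boundary).** *Condition on the first $\ell-1$ layers, and suppose that (4) and (5) hold at $\ell-1$. For large $n$, with probability at least $1-2n^{-2}$, (4) holds at $\ell$ with*
$$e_\ell=(I-K_\ell)e_{\ell-1}-f_\ell,$$
*where $f_\ell$ obeys the following bounds.*

1. *For displaced trees under Assumption 1, $\sigma_\ell^a|f_\ell|_a\le C_a\theta s_\ell$ for every $a\ge0$. Here $C_a$ depends only on $a$ and $k$.*
2. *For plain trees under Assumption 2, $\|f_\ell\|_\ell\le C\rho_\ell$, where*
$$\rho_\ell=\sqrt{\frac{s_\ell\log n}{m\sigma_\ell^{d-1}}}+L\varepsilon .$$

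*Proof sketch.* At fixed $u$, a tree changes its vote near the level of the new feature at which the true boundary lies. Averaging over a uniform offset turns this step into an affine function of the new feature. Averaging over the raw offsets smooths the position of the step. □

**Proposition 2 (Corrections accumulate to every order).** *Suppose that $\lambda$ exceeds a constant depending only on the convolution density. For every $a\ge1$ and $0\le i<\ell$,*
$$\big\|(I-K_\ell)\cdots(I-K_{i+1})f\big\|_\ell\le C\lambda^{-a(\ell-i)}\big(\sigma_i|f|_1+\sigma_i^a|f|_a\big),$$
*where $C$ depends only on $a$, $\lambda$ and the density.*

*Proof sketch.* Each of the last $\lceil a\rceil$ factors gains up to one order of smoothness. The product of the other factors is bounded independently of their number, because their scales are separated. □

**Remark 1.** Proposition 1 gives an explicit form to the residual learning suggested in [3]. Every tree is trained on the original labels, yet each layer fits the residual of the boundary. In the input space, the cells of layer $\ell$ are curved plates with length of order $\sigma_\ell$ and thickness of order $\sigma_\ell^\alpha$.

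## 6 Depth attains rates that width cannot

**Theorem 3 (Minimax rate at every smoothness).** *Fix $d\ge2$, $\alpha>1$, $\kappa\ge1$ and $\Lambda$. The constants of Algorithm 1 can be chosen, depending only on these parameters, so that the following holds for displaced trees. For all large $n$, every $M\ge n^2$ and every distribution satisfying Assumption 1,*
$$\mathbb E R(\hat\phi)\le C\Big(\frac{\log^5n}{n}\Big)^{\frac{\kappa\alpha}{(2\kappa-1)\alpha+d-1}}.$$

*Proof sketch.* By Proposition 2, the initial error decays by a factor $\lambda^{-\alpha}$ per layer. The error created in each layer is smooth at that layer's scale, so it decays faster still. This preserves (4) and (5) until layer $L$. □

**Remark 2.** The proof uses only that the cells are rectangles whose sides lie between a fixed fraction of the mesh and the mesh itself. Its concentration bound is uniform over rectangles. The theorem therefore remains true if the CART criterion chooses the splits, subject to these side constraints.

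Displacement can be dropped when the inputs are uniform and the flip rate is constant.

**Theorem 4 (Plain random trees).** *Let $1<\alpha\le d+1$. With plain trees and suitable constants, for all large $n$, every $M\ge n^2$ and every distribution satisfying Assumption 2,*
$$\mathbb E R(\hat\phi)\le C\Big(\frac{\log^5n}{n}\Big)^{\frac{\alpha}{\alpha+d-1}}.$$

*Proof sketch.* We now control only the Lipschitz constant of each sampling error. For $\alpha\le d+1$ this bound is largest in the current layer, so earlier errors cost at most a factor $L$. □

Call a learning rule *monotone* if, for fixed inputs and fixed internal randomness, changing a training label from $-1$ to $+1$ never changes a prediction from $+1$ to $-1$. Every one-layer forest with label-independent splits is monotone. This includes soft and hard votes, subsampling, displacement and infinite width. Nearest-neighbor rules and rules based on nonnegative kernels are also monotone.

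**Theorem 5 (Width saturates).** *Fix $\kappa\ge1$ and $J\ge1$. Consider any procedure that runs $J$ monotone rules and returns one of the resulting classifiers, chosen from the data in any way. For all large $n$, there is a distribution with uniform inputs, whose positive region is a Euclidean ball, on which its expected excess risk is at least*
$$c(d,\kappa,J)\;n^{-\frac{2\kappa}{4\kappa+d-3}}.$$
*This distribution satisfies Assumption 1 for every $\alpha$, with $\Lambda=\Lambda(d,\alpha,\kappa)$. If $\kappa=1$, it also satisfies Assumption 2.*

*Proof sketch.* Let a small ball protrude slightly from a larger one. The sample cannot detect the protruding cap, so the labels behave as if the balls were nested. A monotone rule must then misclassify points of the cap under one of the two distributions. □

**Remark 3.** The exponent in Theorem 5 is that of (1) at $\alpha=2$. Allowing $J>1$ covers a single hidden layer followed by the output layer of Algorithm 1. Neither displacement nor the final selection can therefore explain the gain without the intermediate layers. For balls with a constant flip rate, the comparison is as follows, up to logarithms.

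| Model | Excess risk | At $d=10$ |
|---|---|---|
| one layer, label-independent splits, any width | $\gtrsim n^{-2/(d+1)}$ | $n^{-2/11}$ |
| cascade of plain trees | $\lesssim n^{-(d+1)/(2d)}$ | $n^{-11/20}$ |
| cascade of displaced trees | $\lesssim n^{-1+\delta}$, any $\delta>0$ | $n^{-1+\delta}$ |

## 7 Conclusion

PreConc allows axis-aligned trees with random splits to learn decision boundaries of any smoothness at the minimax rate, up to logarithms. One layer of such trees cannot exploit more than two derivatives, however wide it is.

The cascade is stylized. It uses separate folds and screening, its tuning depends on the class, and its constants may grow quickly with $d$ and $\alpha$. Theorem 5 does not cover greedy forests, which need not be monotone. We do not know the largest $\alpha$ for which plain trees are optimal, or whether cascades of unconstrained CART trees attain the same rates.

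## A Proofs

**Lemma 6.** *There are $s_0,r,\Lambda'$, depending only on $d,\alpha,\Lambda$, with the following property. For every $x^\circ\in\Gamma$ there is a chain satisfying (3), with $U_0$ centered at $u^\circ$ and $|z^\circ-z_0|\le s_0/32$. Moreover $r\le s_0/16$, and every classifier satisfies*
$$\Pr(\phi(x)\ne\operatorname{sgn}\eta(x))\le CR(\phi)^{1/\kappa}.\tag{6}$$

*Proof.* The set $\Gamma$ stays a fixed distance from the boundary of the cube. Choose $z=\pm x_j$ with $\partial_z\psi(x^\circ)\ge1/(d\Lambda)$. Write $\psi$ as its tangent affine function at $x^\circ$ plus a remainder, and multiply the remainder by a smooth cutoff of small fixed radius. Since $\nabla\psi$ is uniformly Hölder continuous, the modified function has a $z$-derivative bounded below on all of $\mathbb R^d$.

By the implicit function theorem, its zero set is the graph of a function $g$ with $|g|_1+|g|_\alpha\le\Lambda'$. Its ratio to $z-g(u)$ lies in $[1/\Lambda',\Lambda']$. Take $s_0$ so small that the cube of radius $2s_0$ about $x^\circ$ lies in the domain and $\psi$ is unmodified there. Let $z_0$ be the level nearest to $z^\circ$ and put $r=s_0/(16\Lambda')$. This gives (3).

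For small $t$, the set $\{|\psi|\le t\}$ is covered by a bounded number of cubes, on each of which some partial derivative of $\psi$ is bounded away from zero. Hence $\Pr(|\psi|\le t)\le Ct$. The left side of (6) is then at most $Ct+\Lambda t^{1-\kappa}R(\phi)$. Take $t=R(\phi)^{1/\kappa}$. □

We use two standard consequences of the Vapnik–Chervonenkis inequalities [26]. Conditionally on the earlier layers, each holds with probability at least $1-n^{-2}$.

First, the relative deviation inequality gives
$$\Big|\frac1m\sum_{i\in\text{fold }\ell}y_i\mathbb 1_A(x_i)-\mathbb E[y\mathbb 1_A(x)]\Big|\le C\sqrt{\frac{\Pr(A)\log n}{m}}+\frac{C\log n}m\tag{7}$$
simultaneously for all sets $A$ that are rectangles in the coordinates $(u,h_{\ell-1}(x))$.

Second, condition also on fold $\ell$, and let $Q(u,t)$ be the expected vote of one tree at an input with $h_{\ell-1}(x)=t$. For large $n$, a tree has at most $n$ relevant thresholds on each axis. Any $M$ trees therefore produce at most $(nM+1)^d$ vote patterns, and
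$$\sup_x|h_\ell(x)-Q(u,h_{\ell-1}(x))|\le C\sqrt{\log(nM)/M}\le\varepsilon.\tag{8}$$

Finally, (2) implies, uniformly in $\ell\le L$,
$$m\sigma_\ell^{d-1}s_\ell^{2\kappa-1}\ge c\log^4n,\qquad L^2\varepsilon=o(s_\ell),\qquad L\rho_\ell=o(s_\ell)\ \text{ if }\kappa=1.\tag{9}$$

### A.1 Proof of Proposition 1

Assume (7) and (8). Write $s=s_{\ell-1}$ and $\sigma=\sigma_\ell$, and put
$$F(x)=\frac{z-g_{\ell-1}(u)}s,\qquad v=\frac{e_{\ell-1}}s,\qquad \beta=\frac{(\ell-1)\varepsilon}s=o(1).$$
Then $F(x)-v(u)=(z-g(u))/s$. By (5), $|v|\le1/8$ on $U_{\ell-1}$ and $\sigma|v|_1\le\tau/16$.

A query with $u\in U_\ell$ consults only cells contained in $U_{\ell-1}\times[-5/8,5/8]$. By (4), over $U_{\ell-1}$,
$$|h_{\ell-1}-F|\le\beta\quad\text{whenever }|h_{\ell-1}|\le5/8\text{ or }|F|\le5/8.\tag{10}$$
Over $U_{\ell-1}$, the condition $|F|\le5/8+\beta$ implies $|z-z_0|\le s_0$. Hence (3) applies throughout these cells.

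**Step 1: the expected vote.** Fix $u\in U_\ell$. For $|t|\le1/2$,
$$Q(u,t)=\mathbb E\,\frac1{2\tau}\int_{t-\tau}^{t+\tau}T(t')\,dt',\tag{11}$$
where $T$ is a random function with values $\pm1$ whose law does not depend on $t$.

- For displaced trees, $T(t')$ is the label of the grid cell containing $(u+\xi,t')$.
- For plain trees, $T(t')$ is the majority label of $B\times[t'-\tau,t'+\tau)$. Here $B$ is a cube of side $\sigma$ whose center is uniform on $u+[-\sigma/2,\sigma/2]^{d-1}$.

Set $T(t')=\operatorname{sgn}t'$ for $|t'|>1/2+\tau$. Define the *balance point* $V$ of $T$ by
$$\int_{\mathbb R}\big(T(t')-\operatorname{sgn}(t'-V)\big)\,dt'=0.$$
If $T=\operatorname{sgn}(\cdot-t_0)$ outside $[t_0-w,t_0+w]$, then $|V-t_0|\le w$. Put $\bar V(u)=\mathbb EV$.

**Step 2: displaced trees.** Let $u'=u+\xi$ and $|t'|\le1/2+\tau$, and suppose $|t'-v(u')|>3\theta\tau$. Let $A$ be the cell containing $(u',t')$. On $A$, the quantity $F-v$ differs from $t'-v(u')$ by at most $\theta\tau+\theta\tau/16+\beta$. So it has the same sign, and $|z-g(u)|\ge\theta s_\ell$ on $A$.

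By (3) and Assumption 1, $\mathbb E[y\mathbb 1_A]$ has this sign and magnitude at least $cs_\ell^{\kappa-1}\Pr(A)$. By (10), $\Pr(A)\ge c\sigma^{d-1}s_\ell$. Thus (7) and (9) give $T(t')=\operatorname{sgn}(t'-v(u'))$.

It follows that $|V-v(u')|\le3\theta\tau$. Let $\omega(u')$ be the average of $s(V-v(u'))$ over the grid shift, and set $\omega=0$ at points that no query from $U_\ell$ reaches. Then $|\omega|_0\le3\theta s_\ell$, and on $U_\ell$,
$$s\bar V=K_\ell e_{\ell-1}+f_\ell,\qquad f_\ell=K_\ell\omega.$$
Differentiating the smooth kernel gives the bounds in item 1.

**Step 3: plain trees.** Let $v_B$ be the mean of $v$ on $B$, so that $|v-v_B|\le\tau/16$ on $B$. If the cell $B\times[t'-\tau,t'+\tau)$ were defined through $F$, its signed mass $\mathbb E[y\mathbb 1_A]$ would be
$$2\gamma s\int_B\max\{-\tau,\min\{\tau,t'-v(u')\}\}\,du'.$$
This is nondecreasing in $t'$. It equals $2\gamma s|B|(t'-v_B)$ when $|t'-v_B|\le\tau/2$.

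By (10), using $h_{\ell-1}$ in place of $F$ changes the signed mass by at most $4\beta s|B|$. The cell has probability at most $3s_\ell|B|$. By (7) and (9), the empirical signed mass is therefore within $C|B|\rho_\ell$ of the display. Since $\rho_\ell=o(s_\ell)$, we obtain
$$T(t')=\operatorname{sgn}(t'-v_B)\quad\text{whenever } s|t'-v_B|>C\rho_\ell .$$

Regard $\omega=s(V-v_B)$ as a function of the center of $B$, again extended by zero. Then $|\omega|_0\le C\rho_\ell$. Let $S$ denote averaging over a centered cube of side $\sigma$, so that $S^2=K_\ell$. On $U_\ell$,
$$s\bar V=K_\ell e_{\ell-1}+f_\ell,\qquad f_\ell=S\omega.$$
Item 2 follows from $|S\omega|_1\le2(d-1)|\omega|_0/\sigma$.

**Step 4: the new feature.** In both cases, $T=\operatorname{sgn}(\cdot-v(u))$ outside the interval of radius $\tau/8$ about $v(u)$. In particular, $|\bar V-v|\le\tau/8$.

If $|t-v(u)|\le7\tau/8$, the window in (11) contains this interval, and $Q(u,t)=(t-\bar V(u))/\tau$. Otherwise $Q(u,t)$ and $(t-\bar V(u))/\tau$ have the same sign and both have magnitude at least $3/4$. This includes the screened values $|t|>1/2$. Hence, for every $t$,
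$$[Q(u,t)]=\Big[\frac{t-\bar V(u)}\tau\Big]=\Big[\frac{[t]-\bar V(u)}\tau\Big].$$

By (8) and (4), $[h_\ell]$ is within $\varepsilon+\beta/\tau\le\ell\varepsilon/s_\ell$ of $[(F-\bar V)/\tau]$. Define $g_\ell=g_{\ell-1}+K_\ell e_{\ell-1}+f_\ell$ on $\mathbb R^{d-1}$. Over $U_\ell$ we have $(F-\bar V)/\tau=(z-g_\ell)/s_\ell$, which proves (4). □

### A.2 Proof of Proposition 2

Write $P_{i,\ell}=\prod_{j=i}^\ell(I-K_j)$, with empty products equal to $I$. All these operators commute with each other and with translations.

We first show, by induction on the number of factors, that $P_{i,\ell}$ has norm at most $3$ on bounded functions. The density is Lipschitz and compactly supported, so $|K_jf|_1\le C_0|f|_0/\sigma_j$. Hence $(I-K_\ell)K_j$ has norm at most $C_0\lambda^{j-\ell}$. Telescoping gives
$$P_{i,\ell}=I-K_\ell-\sum_{j=i}^{\ell-1}(I-K_\ell)K_jP_{j+1,\ell-1}.$$
Its norm is at most $2+3C_0/(\lambda-1)$, which is at most $3$ once $\lambda\ge3C_0+1$.

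Applying this bound to $(I-K_\ell)f$ and to differences of translates of $f$ gives
$$\|P_{i+1,\ell}f\|_\ell\le6\sigma_\ell|f|_1.$$
This proves the claim when $a=1$. It also proves it when $\ell-i<\lceil a\rceil$, since $C$ may depend on $\lambda$ and $a$.

For the remaining case, use the elementary estimates
$$|(I-K_j)f|_{b-1}\le C\sigma_j|f|_b\quad(b>1),\qquad |(I-K_j)f|_0\le\sigma_j^b|f|_b\quad(0<b\le1).$$
Apply them to the last $\lceil a\rceil$ factors, whose scales are at most $\lambda^{\lceil a\rceil}\sigma_\ell$, and bound the product of the others by $3$. This gives $|P_{i+1,\ell}f|_0\le C\sigma_\ell^a|f|_a$. The same argument for the first derivatives of $f$ gives $|P_{i+1,\ell}f|_1\le C\sigma_\ell^{a-1}|f|_a$. The claim follows from $\sigma_\ell^a=\lambda^{-a(\ell-i)}\sigma_i^a$. □

### A.3 Proof of Theorems 3 and 4

Take $s_0,r$ from Lemma 6 and $\lambda\ge16$ from Proposition 2. The constants $\sigma_0\le r/4$ and $\theta$ will be chosen small. Then $U_L$ contains the cube of radius $r/2$ about $u^\circ$.

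We prove (4) and (5) by induction, on the events of Proposition 1. At $\ell=0$ they follow from (3) when $\sigma_0$ is small. Suppose that they hold before layer $\ell$. Proposition 1 gives (4) at $\ell$, together with
$$e_\ell=P_{1,\ell}e_0-\sum_{i=1}^\ell P_{i+1,\ell}f_i.$$
For (5), it suffices to show that $\|e_\ell\|_\ell\le\tau s_\ell/16$.

By Proposition 2 with $a=\alpha$,
$$\|P_{1,\ell}e_0\|_\ell\le C\Lambda'\sigma_0\lambda^{-\alpha\ell},$$
with $C$ independent of $\sigma_0$. Choose $\sigma_0$ so that this is at most $\tau s_\ell/32$.

For displaced trees, use Proposition 2 with $a=\alpha+1$ for $i<\ell$, and Proposition 1 directly for $i=\ell$:
$$\sum_{i\le\ell}\|P_{i+1,\ell}f_i\|_\ell\le C\theta\sum_{i\le\ell}\lambda^{-(\alpha+1)(\ell-i)}s_i\le2C\theta s_\ell.$$
Here $C$ is independent of $\theta$. Choose $\theta$ so that the sum is at most $\tau s_\ell/32$.

For plain trees, use $a=1$. The ratio $\rho_i/\sigma_i$ is a positive combination of $\sigma_i^{(\alpha-d-1)/2}$ and $\sigma_i^{-1}$. It is therefore nondecreasing in $i$ when $\alpha\le d+1$. By (9),
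$$\sum_{i\le\ell}\|P_{i+1,\ell}f_i\|_\ell\le C\sigma_\ell\sum_{i\le\ell}\frac{\rho_i}{\sigma_i}\le CL\rho_\ell=o(s_\ell).$$
This completes the induction in both cases.

By (4) and (5), $\operatorname{sgn}h_L(x)=\operatorname{sgn}(z-g(u))$ whenever $u\in U_L$ and $|z-g(u)|>s_L$.

Now consider a cube of the output layer. If it misses $\Gamma$, a constant is Bayes optimal on it. If it contains a point $x^\circ\in\Gamma$, it lies in $U_L\times[z_0-s_0,z_0+s_0]$ for the corresponding chain. That chain errs there only on a set of volume $\mathcal O(s_L)$, on which $|\eta|\le Cs_L^{\kappa-1}$. So, with probability $1-\mathcal O(Ln^{-2})$, one of the constantly many classifiers available to the output layer has $R(\phi)\le Cs_L^\kappa$.

Let $\hat R(\phi)$ be the error of $\phi$ on the last fold minus that of $\operatorname{sgn}\eta$. By (6), its summands have variance at most $CR(\phi)^{1/\kappa}$. Bernstein's inequality, Young's inequality and a union bound give
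$$|\hat R(\phi)-R(\phi)|\le R(\phi)/3+C(\log n/m)^{\kappa/(2\kappa-1)}$$
for all available classifiers, with probability at least $1-n^{-2}$. Since $\hat\phi$ minimizes $\hat R$,
$$\mathbb ER(\hat\phi)\le Cs_L^\kappa+C(\log n/m)^{\kappa/(2\kappa-1)}+CLn^{-2}.$$
By the maximality of $L$ in (2), the first term has the stated order. The other two are smaller. □

### A.4 Proof of Theorem 5

In this proof, norms are Euclidean and constants may depend on $J$. Put
$$\Phi(t)=\tfrac12\operatorname{sgn}(t)\min\{|t|,1\}^{\kappa-1},\qquad a=c_0n^{-2/(4\kappa+d-3)}.$$

**Almost nested balls.** Take a point $o$ within distance $1/16$ of the center of the cube, and a unit vector $\nu$. For $i=0,\dots,J$, define
$$q_i=1+i/J,\qquad r_i=q_i/16,\qquad o_i=o-(r_i+ia)\nu,\qquad D_i(x)=r_i-\|x-o_i\|.$$
Let $\eta_i=\Phi(q_iD_i)$ where $D_i>0$, and $\eta_i=\Phi(D_i/q_i)$ elsewhere. With uniform inputs, these distributions satisfy the stated assumptions. For $\psi$ one can take $r_i^2-\|x-o_i\|^2$, smoothly cut off outside the cube.

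For $i<i'$, the triangle inequality gives $D_{i'}\ge D_i-Ja$. Since $q_{i'}-q_i\ge1/J$, we have $\eta_{i'}\ge\eta_i$ wherever $|D_i|\ge2J^2a$. The same holds wherever $D_{i'}\ge D_i$.

On the shell $|D_i|<2J^2a$, write $x=o_i+\varrho\nu'$ with $\|\nu'\|=1$, and put $\Delta=\|o_i-o_{i'}\|\ge1/(16J)$. Then
$$\|x-o_{i'}\|^2=(\varrho+\Delta)^2-\varrho\Delta\|\nu'-\nu\|^2,$$
so $D_{i'}-D_i\ge c\|\nu'-\nu\|^2-Ja$. Hence $\{\eta_{i'}<\eta_i\}$ has volume at most $Ca^{(d+1)/2}$. On this set, both functions are at most $Ca^{\kappa-1}$ in magnitude.

Let $\bar\eta_i=\max_{j\le i}\eta_j$. The Kullback–Leibler divergence between the samples under $\bar\eta_i$ and $\eta_i$ is at most $Cna^{2\kappa-2+(d+1)/2}$. For small $c_0$, Pinsker's inequality bounds their total variation distance by $1/(2J(J+1))$.

**A forced error.** Generate samples under $\bar\eta_0\le\dots\le\bar\eta_J$ with common inputs and coordinatewise ordered labels. Run the procedure on all of them with the same internal randomness. For $t\in[1/3,2/3]$ and $0\le j<J$, put $w_j=o-(j+t)a\nu$, so that
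$$D_i(w_j)=(j+t-i)a.$$

Two of the $J+1$ runs, say $i<i'$, select the same monotone rule. The prediction of run $i$ at $w_i$ is then at most that of run $i'$. But $D_i(w_i)>0>D_{i'}(w_i)$, so one of the two runs disagrees with its ball. Let $\phi$ denote the output of the procedure. Passing from $\bar\eta_i$ back to $\eta_i$ gives
$$\sum_{i=0}^J\sum_{j=0}^{J-1}{\Pr}_{\eta_i}\big(\phi(w_j)\ne\operatorname{sgn}\eta_i(w_j)\big)\ge\frac12.\tag{12}$$

**Integration.** Let $R^*$ be the supremum of the expected excess risk over all these distributions. Integrate (12) over $o$, $\nu$ and $t$. In the term $(i,j)$, replace the variable $o$ by $o_i$. For fixed $\nu$ this is a translation, and $o_i$ ranges over a bounded set.

The distribution $\eta_i$ depends only on $i$ and $o_i$. For fixed $o_i$, the point
$$w_j=o_i+\big(r_i-(j+t-i)a\big)\nu$$
ranges over part of a spherical shell. The volume element there is at least $ca\,d\nu\,dt$, and $|\eta_i|\ge ca^{\kappa-1}$. Each integrated term is therefore at most $Ca^{-\kappa}R^*$. It follows that $R^*\ge ca^\kappa$. □

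### A.5 The classical lower bound (1)

Take uniform inputs and a smooth $\psi_0$ that satisfies the conditions on $\psi$ with room to spare and equals $x_d-1/2$ on a small cube centered on its zero set. Put $\sigma=n^{-1/((2\kappa-1)\alpha+d-1)}$ and $a=c\sigma^\alpha$.

Inside that cube, add to $\psi_0$ any subset of a family of order $\sigma^{1-d}$ smooth bumps of height $a$. The bumps have disjoint supports of side $\sigma$ in the first $d-1$ coordinates and are cut off at a fixed distance in $x_d$. For the resulting $\psi$, set $\eta=\Phi(\psi)$ on $\{|\psi_0|\le2a\}$ and $\eta=\Phi(\psi_0)$ elsewhere. These distributions satisfy Assumption 1, and Assumption 2 if $\kappa=1$.

Switching one bump changes the sample by Kullback–Leibler divergence $\mathcal O(na^{2\kappa-1}\sigma^{d-1})=\mathcal O(1)$. It flips the Bayes label on a set of volume at least $ca\sigma^{d-1}$ on which $|\eta|\ge ca^{\kappa-1}$ under both alternatives. Assouad's lemma gives an excess risk of at least $ca^\kappa$, which is (1). □
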